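\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\bfe}{\mathbf e}
\allowdisplaybreaks

\begin{document}

\title{\bf A Tail Threshold for Consistent Estimation of Contaminated Spatial Panel Data Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the spatial panel model with a spatial lag, spatial errors, bounded regressors and unrestricted individual and time effects. Each response is independently exposed, with a fixed probability $\eta$, to arbitrary replacement. On networks of growth dimension $D>1$, the possibility of consistently estimating the spatial filter changes at innovation tails of order $\exp\{-\gamma(\log x)^D\}$, which in the plane are lognormal tails. For lighter tails with a smooth density, including the normal, distinct parameters generate exactly the same law of the data for every $\eta>0$. For heavier tails with a logarithmic moment, a local median estimator is consistent for every $\eta<1/2$, given an identification condition and a number of periods depending only on $\eta$. For tail index $\alpha$ it converges at the rate $(NT)^{-1/\alpha}$, which is minimax optimal for densities with bounded score. The identification condition is verified for equal weight matrices and nonzero coefficients on bipartite networks, such as the rook lattice. In that case the filter determines the two coefficients up to their order.
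\end{abstract}

\section{Introduction}

Spatial panel models describe outcomes that depend on the outcomes and disturbances of neighbouring units. Kapoor {\it et al}. (2007) estimated such models by moments, and Lee and Yu (2010) by quasi-likelihood. Dai {\it et al}. (2016) proposed an instrumental variable quantile regression estimator for the general model with individual and time effects. Their aim was robustness, and their evidence was a simulation on a rook lattice with Cauchy innovations. The theory of quantile regression with fixed effects has since advanced considerably (Arellano {\it et al}., 2026; Chiang {\it et al}., 2026). These works take the responses to be correctly recorded.

A large innovation and a wrong record are different kinds of outlier (Fox, 1972). In time series, large innovations speed up estimation (Davis {\it et al}., 1992), while wrong records bias even robust estimators (Denby and Martin, 1979; Martin and Yohai, 1986). Tho {\it et al}. (2023) and Mutis {\it et al}. (2026) developed spatial estimators that limit the influence of outliers. Removing the bias is a stronger demand. In the model of Huber (1964), a fixed contamination level rules out consistency for regular families of independent observations (Chen {\it et al}., 2018). Bhatia {\it et al}. (2016) obtained consistency for Gaussian autoregressions with a vanishing fraction of outliers. Diakonikolas {\it et al}. (2026) obtained it at a fixed level in regression with clean covariates. In a spatial model the lagged responses are regressors, so they are contaminated as well.

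This paper asks when the spatial coefficients can still be estimated consistently. The answer depends on the tail of the innovations and on the dimension $D>1$ of the network. With bounded regressors, randomly located outliers and the conditions of Section 2.2, we prove the following.
\begin{enumerate}
\item If the tail is heavier than $\exp\{-\gamma_1(\log x)^D\}$, the spatial filter can be estimated consistently at any level $\eta<1/2$, provided $T$ exceeds a constant depending on $\eta$. Two periods suffice exactly when $\eta<1-2^{-1/2}$.
\item If the density is smooth and lighter than $\exp\{-\gamma_2(\log x)^D\}$, no estimator is consistent. The constants $\gamma_1,\gamma_2$ depend on $\eta$. Normal innovations fall in this case for every $\eta>0$.
\item For polynomial tails of any index $\alpha>0$ and bounded score, the minimax rate is $(NT)^{-1/\alpha}$. One estimator attains it without knowing $\alpha$.
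\end{enumerate}

The threshold has a simple explanation. An innovation of size $x$ is visible at about $(\log x)^D$ sites, in a pattern that reveals the spatial coefficients. To forge this pattern, the contamination must control about half of those sites, which has probability about $\exp\{-c(\log x)^D\}$. Estimation is possible when true patterns are more frequent than forged ones.

Our estimator combines median residuals (Rousseeuw, 1984), the comparison sets of Yatracos (1985) and a choice of scale in the manner of Lepski (1990). The usual impossibility argument needs two laws that are close in total variation, and the laws of two large panels are not. We instead connect the two laws by a process that resamples a few sites at a time. The resampled set is controlled by a differential inequality of the type used by Aizenman and Grimmett (1991).

Section 2 presents the model, the estimator and the asymptotic theory. Section 3 applies the results to the rook lattice, and Section 4 concludes. All proofs are in the Appendix.

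\section{General spatial autoregressive panel data model with fixed effects and contaminated responses}

As in Lee and Yu (2010) and Dai {\it et al}. (2016), the $N$-vectors $y_1,\dots,y_T$ satisfy
\begin{equation}\label{model}
y_t=\rho Wy_t+X_t\beta+\nu+\psi_t\mathbf 1+u_t,\qquad u_t=\lambda Mu_t+\varepsilon_t .
\end{equation}
Here $W$ and $M$ are row-normalized weight matrices, and the innovations $\varepsilon_{it}$ are i.i.d.\ with law $F$. The individual effects $\nu$ and the time effects $\psi_t$ are unrestricted. Put $n=NT$, $\theta=(\rho,\lambda)\in\Theta$ and
$$A_\theta=(I-\lambda M)(I-\rho W),\qquad G_\theta=A_\theta^{-1}.$$
We call $A_\theta$ the spatial filter. The reduced form is
\begin{equation}\label{reduced}
y_t=\nu^*+\psi_t^*\mathbf 1+\mu_t+z_t,\qquad \mu_t=(I-\rho W)^{-1}X_t\beta,\quad z_t=G_\theta\varepsilon_t,
\end{equation}
where $\nu^*=(I-\rho W)^{-1}\nu$ and $\psi^*_t=\psi_t/(1-\rho)$.

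Let $S$ be a random set that contains each cell $(i,t)$ independently with probability $\eta$ and is independent of the innovations. We observe an array $\tilde y$ with
\begin{equation}\label{cont}
\tilde y_{it}=y_{it}\quad\text{for all }(i,t)\notin S .
\end{equation}
The set $S$ is not observed. The values on $S$ are arbitrary, and may depend on $S$, the parameters and the whole clean panel. Any such mechanism is called a contamination of level $\eta$. This is the cellwise scheme of Alqallaf {\it et al}. (2009) with adversarial values.

The loss is the distance between filters in the maximum row sum norm,
$$\Delta(\theta,\theta')=\|A_\theta-A_{\theta'}\|_\infty .$$
It equals $|\rho-\rho'|$ in the spatial lag model and $|\lambda-\lambda'|$ in the spatial error model. When $M=W$ it ignores the order of $\rho$ and $\lambda$. This cannot be avoided, since $\beta=0$ is allowed.

\subsection{Local median estimator}

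The units are the vertices of a connected graph with distance $d(i,j)$ and balls $B(j,r)$. Fix an odd integer $k\le T/2$ and two constants $\kappa,K>0$, which are specified in \eqref{tuning}. Cover $\{1,\dots,T\}$ by $\lceil T/(2k)\rceil$ blocks of $2k$ periods, allowing overlap. A \emph{window} $\omega=(j,b)$ consists of a unit $j$ and a block $b$. It is examined at the integer scales $3\le r\le\bar r=\lceil\log n\rceil$.

At scale $r$, choose the integer $r'\in(r,2r]$ that minimizes $|B(j,r')\setminus B(j,r'-2)|$, and put
$$\Lambda=B(j,r'),\qquad\Lambda^\circ=B(j,r'-2),\qquad m=|\Lambda|,\qquad\zeta=1/\log r .$$
Let $W_\Lambda$ and $M_\Lambda$ be the principal submatrices on $\Lambda$, and let $A^\Lambda_\theta=(I-\lambda M_\Lambda)(I-\rho W_\Lambda)$. The fields generated by few sources form the cone
$$\mathcal H(\theta,\zeta)=\{h\in\mathbb R^\Lambda: A_\theta^\Lambda h\text{ has at most }\zeta m\text{ nonzero entries}\}.$$
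Let $\mathcal Y_0$ be the family of all sets
$$\{i\in\Lambda:|h_i-h'_i+c|>1\},\qquad h\in\mathcal H(\theta,2\zeta),\ h'\in\mathcal H(\theta',2\zeta),\ \theta,\theta'\in\Theta,\ c\in\mathbb R .$$
Let $\mathcal Y$ consist of those intersections of $k$ members of $\mathcal Y_0$, repetitions allowed, that have at least $\kappa m$ elements. These families do not depend on the data. The estimator is obtained in three steps.

\medskip
Step 1: A \emph{fit} with parameter $\theta'$ consists of fields $h_t\in\mathcal H(\theta',\zeta)$, $t\in b$, and numbers $\nu'_i,\psi'_t$ whose residuals $v_{it}=\tilde y_{it}-h_{it}-\nu'_i-\psi'_t$ have the following property. For every $Y\in\mathcal Y$, $t\in b$ and $Q\subset b\setminus\{t\}$ with $|Q|=k$, more than half of the units $i\in Y$ satisfy
\begin{equation}\label{fit}
|v_{it}|\le e^r\quad\text{and}\quad\operatorname*{median}_{s\in Q}|v_{is}|\le e^r .
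\end{equation}
Let $\Theta(\omega,r)$ be the set of $\theta'\in\Theta$ that have a fit.

\medskip
Step 2: Among the pairs $(\omega,r)$ for which $\bigcap_{r\le l\le\bar r}\Theta(\omega,l)$ is not empty, choose $(\hat\omega,\hat r)$ to minimize
\begin{equation}\label{score}
\max_{r\le l\le\bar r}e^{-K(l-r)}\diam\Theta(\omega,l),
\end{equation}
where diameters are measured by $\Delta$.

\medskip
Step 3: Take $\hat\theta$ in $\bigcap_{\hat r\le l\le\bar r}\Theta(\hat\omega,l)$. If no pair qualifies in Step 2, take a fixed point of $\Theta$.

\medskip
Under A2 below all these conditions are semialgebraic, so the choices can be made measurably.

\subsection{Asymptotic theory}

Limits are taken as $N\to\infty$, with $T$ fixed or growing. The constants in the following conditions do not depend on $N$ or $T$.

\medskip
\textbf{A1} For some $D>1$ and $c_0,C_0>0$, we have $c_0r^D\le|B(j,r)|\le C_0r^D$ for every $j$ and every integer $r$ between $1$ and the diameter of the graph. The matrices $W$ and $M$ are nonnegative, have row sums one, and vanish outside the edges of the graph.

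\textbf{A2} The set $\Theta\subset(-1,1)^2$ is a finite union of closed rectangles or segments parallel to the axes, none of them a single point. The regressors are nonstochastic and $|X_{it}\beta|$ is uniformly bounded.

\textbf{A3} $\log T=O(\log N)$ and $\mathbb E\log^D(1+|\varepsilon_{it}|)<\infty$.

\textbf{A4} There are an integer $r_0\ge1$ and a constant $K_0>0$ such that, for all $\theta,\theta'\in\Theta$ and all $i,j$ with $d(i,j)>2r_0$,
$$\operatorname*{osc}_{B(i,r_0)}A_{\theta'}G_\theta\bfe_j\ \ge\ e^{-K_0d(i,j)}\Delta(\theta,\theta').$$
Here $\bfe_j$ is the $j$th unit vector, and osc is the largest minus the smallest entry on the given set.

\textbf{A5} $F$ has a positive, locally Lipschitz density $f$ with $|f'(x)|\le C(1+|x|)f(x)$ almost everywhere.

\medskip
A1 holds for lattice cubes and also allows irregular networks. A4 is the identification condition. It says that a wrong filter does not remove the distant effect of an innovation. A5 is used only in the impossibility theorem.

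\begin{lem}\label{lem:id}
Assume A1 and A2, $M=W$, and $w_{ij}\ge w_0>0$ on every edge. Suppose that each of $\rho$ and $\lambda$ is either identically zero or never zero on $\Theta$. If the graph is bipartite, or if $\Theta\subset[0,1)^2$, then A4 holds. Moreover, $\Delta(\theta,\theta')$ is within constant factors of $|\rho+\lambda-\rho'-\lambda'|+|\rho\lambda-\rho'\lambda'|$.
\end{lem}

In the estimator we take
\begin{equation}\label{tuning}
K=K_0+2,\qquad\kappa=\frac{c_0}{4^{k+1}k\,C_0^2\,6^D(r_0+2)^D},
\end{equation}
and a fixed odd $k$ such that
\begin{equation}\label{level}
(1-\eta)\,\mathbb P\{\mathrm{Bin}(k,\eta)<k/2\}>1/2 .
\end{equation}
Such a $k$ exists for every $\eta<1/2$, and $k=1$ works when $\eta<1-2^{-1/2}$. None of these choices involves $F$. Write $L_n=\max_{i,t}|\varepsilon_{it}|$.

\begin{thm}[Consistency and rate]\label{th:1}
Assume A1--A4, \eqref{level} and $T\ge2k$. The following hold uniformly over $\theta\in\Theta$, the fixed effects and all contaminations of level $\eta$.

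(i) For a constant $C_*$ not depending on $F$,
$$L_n\,\Delta(\hat\theta,\theta)=O_p\big(\exp\{C_*(\log n)^{1/D}\}\big).$$
Hence there is $\gamma_1>0$, not depending on $F$, such that $\Delta(\hat\theta,\theta)\to0$ in probability whenever
$$\mathbb P(|\varepsilon_{it}|>x)\ge\exp\{-\gamma_1\log^Dx\}\quad\text{for all large }x .$$

(ii) If $\mathbb P(|\varepsilon_{it}|>x)\asymp x^{-\alpha}$ as $x\to\infty$ for some $\alpha>0$, then $\Delta(\hat\theta,\theta)=O_p(n^{-1/\alpha})$.
\end{thm}

\begin{thm}[Impossibility for lighter tails]\label{th:2}
Assume A1 and A2, and let $\eta>0$. There is $\gamma_2<\infty$ with the following property. If $f$ satisfies A5 and
$$f(x)\le C\exp\{-\gamma_2\log^D(e+|x|)\}$$
for some $C$, then there is $\delta_0>0$, independent of $N$ and $T$, such that any $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\delta_0$ admit contaminations of level $\eta$ under which $\tilde y$ has the same law. This holds with zero fixed effects and the same $\beta$ and $f$ under both parameters. In particular, no estimator is consistent under all contaminations of level $\eta$.
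\end{thm}

The two theorems locate the threshold up to the constant in the exponent. The next one shows that the rate and the contamination levels in Theorem \ref{th:1} are sharp. Its suprema run over $\theta\in\Theta$, the fixed effects and the contaminations of level $\eta$.

\begin{thm}[Optimality]\label{th:3}
Assume A1 and A2. In each case below there is $c>0$, independent of $N$ and $T$, such that the bound holds for every estimator $\check\theta$.

(i) Let $\eta>0$ and let $F$ have a density $f$ with $\log f$ Lipschitz. If $b_n\ge2$ and $\mathbb P(L_n>b_n)\le1/5$, then
$$\sup\mathbb P\{\Delta(\check\theta,\theta)\ge c\eta/b_n\}\ge2/5 .$$
For the tails of Theorem \ref{th:1}(ii), one can take $b_n=O(n^{1/\alpha})$.

(ii) Let $\eta\ge1/2$, or let $T=2$ and $\eta\ge1-2^{-1/2}$. Then $\sup\mathbb P\{\Delta(\check\theta,\theta)\ge c\}\ge2/5$ for every $F$.
\end{thm}

\section{Illustration}

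Consider the weights of the simulation in Dai {\it et al}. (2016): $M=W$ is the row-normalized rook matrix of a square lattice. We take bounded regressors in place of their normal ones, and $\Theta=\{0.01\le|\rho|,|\lambda|\le0.99\}$. Then A1 holds with $D=2$, and A4 follows from Lemma \ref{lem:id}. When $\rho\ne\lambda$, a rate for $\Delta$ is also a rate for the unordered pair $\{\rho,\lambda\}$.

An interior equation of the filtered model involves 13 responses. At $\eta=0.1$ it is free of contamination with probability $0.9^{13}\approx0.25$, so most equations can be wrong. Nevertheless, \eqref{level} allows $\eta=0.29$ when $T\ge2$, and $\eta=0.34$ with $k=5$ when $T\ge10$. At any positive level up to these values, the theorems give the following.

\begin{center}
\begin{tabular}{ll}\hline
Innovations & Estimation of $\{\rho,\lambda\}$\\ \hline
Cauchy & optimal rate $(NT)^{-1}$\\
Student $t_\alpha$ & optimal rate $(NT)^{-1/\alpha}$\\
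$\sinh(\sigma Z)$, $Z\sim N(0,1)$, $\sigma$ large & consistent\\
$\sinh(\sigma Z)$, $Z\sim N(0,1)$, $\sigma$ small & no consistent estimator\\
Normal, logistic, Laplace & no consistent estimator\\ \hline
\end{tabular}
\end{center}

The normal and Cauchy designs of Dai {\it et al}. (2016) thus lie on opposite sides of the threshold. Existence of moments does not decide the matter, since $\sinh(\sigma Z)$ has lognormal tails and all its moments are finite. On a three-dimensional lattice this law allows consistent estimation for every $\sigma>0$.

\section{Conclusion}

We have studied the general spatial panel model with fixed effects when a fixed, randomly located fraction of the responses is arbitrary. Under our conditions, consistent estimation of the spatial filter is governed by tails of order $\exp\{-\gamma(\log x)^D\}$, and the optimal rate for tail index $\alpha$ is $(NT)^{-1/\alpha}$.

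The estimator serves to establish these limits, and we make no claim about its computational cost or its behaviour in small samples. We have not determined the critical constant between $\gamma_1$ and $\gamma_2$, nor considered the estimation of $\beta$. For $M\ne W$ the lower bounds apply as they stand, while A4 must be checked separately.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $C$ and $c$ denote positive constants that do not depend on $N$, $T$ or $\theta$. Expanding both factors of $G_\theta$ in Neumann series and using A1 gives, for some $a\in(0,1/4]$ and every $a'>0$,
\begin{equation}\label{decay}
|(G_\theta)_{ij}|\le Ce^{-2a\,d(i,j)},\qquad\sum_ie^{-a'd(i,j)}\le C(a').
\end{equation}
Similarly $\|(A_\theta^\Lambda)^{-1}\|_\infty\le C$. Since $A_\theta\mathbf 1=(1-\rho)(1-\lambda)\mathbf 1$,
\begin{equation}\label{onecoord}
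\Delta(\theta,\theta')\ge c|\theta-\theta'|\quad\text{if $\theta$ and $\theta'$ differ in only one coordinate.}
\end{equation}
By A2 and continuity, $\Delta(\theta,\cdot)$ therefore takes every value in some fixed interval $[0,c]$ on $\Theta$.

\subsection*{1\quad Proof of Lemma \ref{lem:id}}

We have $A_{\theta'}-A_\theta=x_1W+x_2W^2$, where $x_1=\rho+\lambda-\rho'-\lambda'$ and $x_2=\rho'\lambda'-\rho\lambda$. The row sums of this matrix equal $x_1+x_2$. Its diagonal entries are $x_2(W^2)_{ii}$, and $(W^2)_{ii}\ge w_0$. Hence $\Delta\asymp|x_1|+|x_2|$.

Take $r_0=3$ and $d=d(i,j)>6$, and let $o$ be the oscillation in A4. Put $g=G_\theta\bfe_j$ and $g^\rho=(I-\rho W)^{-1}\bfe_j$. Under either sign assumption, the nonzero terms of $g_i^\rho=\sum_l\rho^l(W^l)_{ij}$ have a common sign. If $\rho\ne0$, it follows that $|g^\rho_i|\ge(|\rho|w_0)^d\ge e^{-Cd}$. Also $Wg^\rho=g^\rho/\rho$ away from $j$. The same statements hold for $g^\lambda$.

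Let $P(w)=w(1-w)(x_1+x_2w)$. On $B(i,1)$ we have $P(W)g=(I-W)A_{\theta'}g$, and so $|P(W)g|\le o$ there.

If $\lambda\equiv0$, then $x_2=0$ and $g=g^\rho$. Thus $|P(1/\rho)|\le oe^{Cd}$, which bounds $|x_1|$ as required. The case $\rho\equiv0$ is the same.

Otherwise apply $I-\lambda W$ and $I-\rho W$ to $P(W)g$ at $i$. Since these matrices send $g$ to $g^\rho$ and $g^\lambda$, we get $|P(1/\rho)|+|P(1/\lambda)|\le oe^{Cd}$. Iterating $Wg=(g-g^\rho)/\lambda$ gives
$$(P(W)g)_i=P(1/\lambda)\,g_i-\lambda^{-1}P[1/\lambda,1/\rho]\,g_i^\rho ,$$
where the bracket is the divided difference, or the derivative if $\rho=\lambda$. Hence $|P[1/\lambda,1/\rho]|\le oe^{Cd}$ too. With $P_0(w)=w(1-w)$,
\begin{align*}
P(1/\lambda)&=P_0(1/\lambda)(x_1+x_2/\lambda),\\
P[1/\lambda,1/\rho]&=P_0[1/\lambda,1/\rho](x_1+x_2/\lambda)+P_0(1/\rho)x_2 .
\end{align*}
Both $P_0(1/\lambda)$ and $P_0(1/\rho)$ are bounded away from zero. So $|x_1|+|x_2|\le oe^{Cd}$, which is A4. $\square$

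\subsection*{2\quad Proof of Theorem \ref{th:1}}

By A1 and A3, the diameter of the graph exceeds $2\bar r$ for large $N$. Thus $m\asymp r^D$. The choice of $r'$ gives $|\Lambda\setminus\Lambda^\circ|\le2|B(j,2r)|/r\le Cm/r$. On the rows in $\Lambda^\circ$, the matrices $A^\Lambda_\theta$ and $A_\theta$ act identically.

\begin{alem}\label{lem:count}
As $r\to\infty$, we have $|\mathcal Y|\le e^{o(m)}$ uniformly in $j$ and $N$.
\end{alem}

\textbf{Proof.} We use the bound of Warren (1968) in the form given by Goldberg and Jerrum (1995): $s\ge l$ real polynomials of degree at most $p$ in $l$ variables realize at most $(8eps/l)^l$ sign vectors in $\{-1,0,1\}^s$.

It suffices to count $\mathcal Y_0$. Fix the supports of $\xi=A^\Lambda_\theta h$ and $\xi'=A^\Lambda_{\theta'}h'$, for which there are $e^{o(m)}$ choices. Let $x\in\mathbb R^q$ collect the entries of $\xi$ and $\xi'$ on these supports, the constant $c$, and an extra coordinate $x_0$. Then $q\le4\zeta m+2$. The $2m$ expressions
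$$\det A^\Lambda_\theta\,\det A^\Lambda_{\theta'}\,\{\pm(h_i-h'_i+c)-x_0\}$$
are linear forms in $x$. Their coefficients are polynomials of degree at most $4m$ in $(\theta,\theta')$, and the determinants are positive. Add the $q$ coordinate forms to the list. A member of $\mathcal Y_0$ is determined by which forms are positive at some $x$ with $x_0=1$.

Fix $(\theta,\theta')$ and such a pattern. Consider the polyhedron on which the positive forms are at least $1$ and the other forms are at most $0$. It is nonempty by scaling and contains no line, so it has a vertex. The vertex has the same pattern and solves $q$ independent equations, each of which sets one form equal to $0$ or $1$. There are at most $\binom{2m+q}{q}2^q=e^{o(m)}$ such systems.

For a given system, Cramer's rule shows that the pattern is determined by the signs of $O(m)$ polynomials of degree $O(m^2)$ in the four variables $(\theta,\theta')$. Warren's bound leaves $O(m^{12})$ patterns. $\square$

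\begin{alem}\label{lem:agree}
For two fits $(h,\nu',\psi')$ and $(\bar h,\bar\nu,\bar\psi)$ at the same window and scale, possibly with different parameters, put $g_{it}=h_{it}+\psi'_t-\bar h_{it}-\bar\psi_t$. Outside a set of at most $2k4^k\kappa m$ units,
$$\max_{s,t\in b}|g_{it}-g_{is}|\le8ke^r .$$
\end{alem}

\textbf{Proof.} If the inequality fails at $i$, a gap larger than $4e^r$ splits the $2k$ values $g_{it}$ into two nonempty groups. One group has at least $k$ members. Hence, for one of at most $2k4^k$ pairs $(t,Q)$, the unit $i$ belongs to
$$Y_{t,Q}=\bigcap_{s\in Q}\{l\in\Lambda:|g_{lt}-g_{ls}|>4e^r\}.$$
By scaling, each set in this intersection is in $\mathcal Y_0$. Suppose that $|Y_{t,Q}|\ge\kappa m$. Then $Y_{t,Q}\in\mathcal Y$, and some $l\in Y_{t,Q}$ satisfies \eqref{fit} for both fits. As $k$ is odd, both residuals of this unit are also at most $e^r$ in absolute value at a common $s\in Q$. Then
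$$|g_{lt}-g_{ls}|=|(\bar v_{lt}-\bar v_{ls})-(v_{lt}-v_{ls})|\le4e^r,$$
a contradiction. So every $Y_{t,Q}$ has fewer than $\kappa m$ elements. $\square$

\medskip
Call the pair $(\omega,r)$ \emph{good} if the following two conditions hold.
\begin{itemize}
\item[(a)] For each $t\in b$, at most $\zeta m/2$ units of $\Lambda$ have $|\varepsilon_{it}|>e^{r/2}$.
\item[(b)] For each $(Y,t,Q)$ in Step 1, more than half of the units $i\in Y$ have $(i,t)\notin S$ and have $(i,s)\notin S$ for a majority of $s\in Q$.
\end{itemize}
Put $U(\omega,r)=\max\{|z_{it}|:i\in\Lambda,\ t\in b\}$.

\begin{alem}\label{lem:good}
There are $c_*>0$, not depending on $F$, and $r_F<\infty$ such that the following hold for $r\ge r_F$.

(i) A pair $(\omega,r)$ fails to be good with probability at most $e^{-c_*r^D}$. This remains true if one innovation is fixed arbitrarily and the others are i.i.d.\ with a law bounded by the measure $2F$.

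(ii) If $(\omega,r)$ is good, then $\theta$ has a fit with $|h_{it}-z_{it}|\le e^r$ on $\Lambda\times b$, and
$$\diam\Theta(\omega,r)\ge\min\{c,1/U(\omega,r)\}.$$
\end{alem}

\textbf{Proof.} (i) By A3, a random innovation exceeds $e^{r/2}$ in absolute value with probability $p\le Cr^{-D}$. For large $r$, failure of (a) in a given period requires at least $\zeta m/4$ such innovations. This has probability at most
$$(4ep/\zeta)^{\zeta m/4}\le r^{-\zeta m/4}=e^{-m/4}.$$
The events in (b) are independent across units, and their probability is the left side of \eqref{level}. By Hoeffding's inequality, (b) fails with probability at most $2k4^k|\mathcal Y|e^{-c\kappa m}$. Lemma \ref{lem:count} gives the claim.

(ii) Let $\Delta(\theta,\theta')U(\omega,r)\le1$, and let $\xi_t=A^\Lambda_{\theta'}z_t$, with $z_t$ restricted to $\Lambda$. Then $|\xi_{it}-\varepsilon_{it}|\le1$ on $\Lambda^\circ$. Let $J_t$ be the union of $\Lambda\setminus\Lambda^\circ$ and the units counted in (a), so that $|J_t|\le\zeta m$. The field
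$$h_t=(A^\Lambda_{\theta'})^{-1}(\xi_t1_{J_t})$$
lies in $\mathcal H(\theta',\zeta)$ and satisfies $|h_{it}-z_{it}|\le Ce^{r/2}$. Use the effects $\nu^*,\psi^*$ of \eqref{reduced}. Since $\mu_t$ is bounded, every cell outside $S$ has $|v_{it}|\le e^r$. By (b) this is a fit.

Thus $\Theta(\omega,r)$ contains $\theta$ and every $\theta'$ within distance $1/U(\omega,r)$ of it. The remark after \eqref{onecoord} gives the bound on the diameter. $\square$

\begin{alem}\label{lem:top}
Let $|\varepsilon_{j^*t^*}|=L_n$, and let $\omega^*=(j^*,b^*)$ with $t^*\in b^*$. For every $\tau>0$ there is $R$ such that, for large $N$ and with probability at least $1-\tau$,
$$\theta\in\Theta(\omega^*,r)\quad\text{and}\quad\diam\Theta(\omega^*,r)\le e^{Kr}/L_n\qquad\text{for all }R\le r\le\bar r .$$
\end{alem}

\textbf{Proof.} Break ties among the $|\varepsilon_{it}|$ by independent uniform labels. Condition on the top cell, its innovation and its label. The other innovations are then i.i.d., conditioned to rank below the top cell. Except with probability $2^{-n}$, their common law is bounded by $2F$. By Lemma \ref{lem:good}(i), all pairs $(\omega^*,r)$ with $r\ge R$ are good with probability close to one if $R$ is large.

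For $Z\ge1$, the conditional probability that some other cell with $t\in b^*$ has $|\varepsilon_{lt}|>Ze^{a\,d(l,j^*)}$ is at most
$$C\,\mathbb E\big[\{1+\log(|\varepsilon_{11}|/Z)\}^D\,1\{|\varepsilon_{11}|>Z\}\big],$$
by A1. This tends to zero as $Z\to\infty$. If there is no such cell, \eqref{decay} shows that the other innovations contribute at most $CZe^{r/2}$ to $z_{it}$ on $B(j^*,2r)\times b^*$. Choose $Z$ large, and then $R$ so large that this contribution is at most $e^r$ for $r\ge R$. We work on these events.

Let $\theta'\in\Theta(\omega^*,r)$ have a fit with fields $h_t$, and fix $s\in b^*\setminus\{t^*\}$. Compare this fit with the one in Lemma \ref{lem:good}(ii). By Lemma \ref{lem:agree}, for some number $c'$,
\begin{equation}\label{match}
|h_{it^*}-h_{is}-c'-\varepsilon_{j^*t^*}(G_\theta)_{ij^*}|\le Ce^r
\end{equation}
outside a set $E\subset\Lambda$ of at most $2k4^k\kappa m$ units. Enlarge $E$ by the at most $2\zeta m$ units at which $A^\Lambda_{\theta'}(h_{t^*}-h_s)$ is nonzero.

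By A1 and \eqref{tuning}, at most $\{c_0/2+o(1)\}(r/3)^D$ units lie within distance $r_0+2$ of $E$. The ball $B(j^*,r/2)$ has at least $c_0(r/3)^D$ units. For large $r$ there is therefore a unit $i$ with $2r_0<d(i,j^*)\le r/2$ and $B(i,r_0+2)\subset\Lambda^\circ\setminus E$.

Apply $A_{\theta'}$ to the vector in \eqref{match} at the units of $B(i,r_0)$. It annihilates $h_{t^*}-h_s$ there, and it maps constants to constants. Hence
$$L_n\operatorname*{osc}_{B(i,r_0)}A_{\theta'}G_\theta\bfe_{j^*}\le Ce^r .$$
By A4, $L_n\Delta(\theta,\theta')\le Ce^{(K_0+1)r}\le e^{Kr}/2$ for large $r$. $\square$

\medskip
\textbf{Proof of part (i).} On the event of Lemma \ref{lem:top}, the pair $(\omega^*,R)$ qualifies in Step 2, and its score \eqref{score} is at most $e^{KR}/L_n$. Therefore
\begin{equation}\label{selected}
\diam\Theta(\hat\omega,r)\le e^{K(r-\hat r)}e^{KR}/L_n\qquad\text{for }\hat r\le r\le\bar r .
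\end{equation}
Let $r_n=\lceil(2c_*^{-1}\log n)^{1/D}\rceil$, which is at most $\bar r$ for large $n$. There are at most $n$ windows. So all pairs with $r\ge r_n$ are good with probability at least $1-\bar r/n$. At $r=\max(\hat r,r_n)$, the set $\Theta(\hat\omega,r)$ then contains both $\theta$ and $\hat\theta$. By \eqref{selected},
$$L_n\Delta(\hat\theta,\theta)\le e^{Kr_n+KR}.$$
This is the first claim, with $C_*=K(2/c_*)^{1/D}$. Under the tail condition, $\log L_n\ge\{\log n/(2\gamma_1)\}^{1/D}$ with probability tending to one. Any $\gamma_1<C_*^{-D}/2$ thus gives consistency.

\medskip
\textbf{Proof of part (ii).} Increase $R$ so that $L_n\ge n^{1/\alpha}/R$ with probability at least $1-\tau$. Work on this event and on those used in part (i).

Suppose that $\max(\hat r,r_F)\le r<r_n$ and that $(\hat\omega,r+1)$ is good. Because $D>1$, the bound \eqref{selected} at scale $r+1$ tends to zero uniformly in this range. Lemma \ref{lem:good}(ii) then shows that $\omega=\hat\omega$ satisfies
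\begin{equation}\label{large}
U(\omega,r+1)\ge c_R\,n^{1/\alpha}e^{-Kr},
\end{equation}
where $c_R>0$ depends only on $R$ and $K$.

We show that such windows are also good at scale $r$. Fix $\omega$, and let $\Lambda$ be its ball at scale $r+1$. By \eqref{decay}, inequality \eqref{large} requires a unit $l$ and a period $t\in b$ with
$$|\varepsilon_{lt}|\ge c\,c_R\,n^{1/\alpha}e^{-Kr}e^{a\,d(l,\Lambda)} .$$
The probabilities of these events sum over $(l,t)$ to at most $C_Rn^{-1}r^De^{\alpha Kr}$. Given $\varepsilon_{lt}$, the pair $(\omega,r)$ fails to be good with probability at most $e^{-c_*r^D}$. Hence the probability that some pair $(\omega,r)$ with $r\ge R_1$ satisfies \eqref{large} and is not good is at most
$$C_R\sum_{r\ge R_1}r^D\exp\{\alpha Kr-c_*r^D\}.$$
Since $D>1$, this is below $\tau$ for a large constant $R_1\ge r_F$.

If there is no such pair, downward induction from $r_n$ shows that $(\hat\omega,r)$ is good for every $r\ge\max(\hat r,R_1)$. At $r=\max(\hat r,R_1)$, inequality \eqref{selected} gives
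$$\Delta(\hat\theta,\theta)\le Re^{KR_1+KR}n^{-1/\alpha}.$$
All the probability bounds above involve only the innovations and $S$, and they are uniform in $\theta$. This proves the stated uniformity. $\square$

\subsection*{3\quad Proof of Theorem \ref{th:2}}

The periods are independent, so it suffices to treat one period. For laws $P,Q$ on $\mathbb R^N$, write $P\to_\eta Q$ if $Q$ is obtained from $P$ by a contamination of level $\eta$. The level can always be increased, and levels add under composition. We also have
\begin{equation}\label{ancestor}
P_0\to_\eta P\ \text{ and }\ P_0\to_\eta P'\quad\Longrightarrow\quad P\to_\eta Q\ \text{ and }\ P'\to_\eta Q\ \text{ for some }Q .
\end{equation}
To see this, draw $y^0\sim P_0$, and generate $(y,S)$ and $(y',S')$ independently given $y^0$. Then $S'$ is independent of $y$, and $S$ is independent of $y'$. The vector that equals $y'$ on $S'$ and $y$ elsewhere agrees with $y$ outside $S'$ and with $y'$ outside $S$.

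The next lemma turns a path of densities into a contamination.

\begin{alem}\label{lem:flow}
Let $p_s$, $0\le s\le1$, be probability densities on $\mathbb R^N$ with $p_s=p_0+\int_0^s\sum_B\sigma_{B,u}\,du$ in $L^1$, where $B$ runs over nonempty sets of units. Suppose that for almost every $s$,
$$\int\sigma_{B,s}(y)\,dy_B=0\quad\text{and}\quad\sigma_{B,s}\ge-\pi_B(s)\,p_s$$
with nonrandom rates $\pi_B(s)\ge0$. Put $\bar\pi_B=\int_0^1\pi_B(s)\,ds$. If $0<\eta_0<1$ and
$$\max_i\sum_{B\ni i}\bar\pi_B\,\eta_0^{1-|B|}\le\eta_1\le1-\eta_0,$$
then $p_0\to_{\eta_0+\eta_1}p_1$.
\end{alem}

\textbf{Proof.} The function $p_s+\sigma_{B,s}/\pi_B(s)$ is a probability density with the same marginal outside $B$ as $p_s$. Let $\mathcal K_{B,s}$ be the kernel that resamples $y_B$ from its conditional law under this density. Then $\pi_B(s)(p_s\mathcal K_{B,s}-p_s)=\sigma_{B,s}$.

Start from $y\sim p_0$, and apply $\mathcal K_{B,s}$ at the times of independent Poisson clocks with rates $\pi_B(s)$. The law of this process and $p_s$ solve the same linear forward equation. They coincide by Gronwall's inequality in total variation. The final state differs from $y$ only on the union $E$ of the sets whose clocks have rung, and $E$ is independent of $y$.

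It remains to cover $E$ by a Bernoulli set. For $0\le u\le1$, let $S_u$ be the union of three independent parts: a Bernoulli$(\eta_0)$ set, a Poisson family of sets $B$ with intensities $u\bar\pi_B$, and a Poisson family of singletons, each with intensity $(1-u)\eta_1$. For an increasing set function $\varphi$, put $\nabla_i\varphi(S)=\varphi(S\cup\{i\})-\varphi(S)\ge0$. Then
$$\frac d{du}\mathbb E\varphi(S_u)=\sum_B\bar\pi_B\,\mathbb E\{\varphi(S_u\cup B)-\varphi(S_u)\}-\eta_1\sum_i\mathbb E\nabla_i\varphi(S_u).$$
The set $S_u\cup B'$ has the law of $S_u$ given that its Bernoulli part contains $B'$. So $\mathbb E\nabla_i\varphi(S_u\cup B')\le\eta_0^{-|B'|}\mathbb E\nabla_i\varphi(S_u)$. Adding the elements of $B$ one at a time gives
$$\mathbb E\{\varphi(S_u\cup B)-\varphi(S_u)\}\le\eta_0^{1-|B|}\sum_{i\in B}\mathbb E\nabla_i\varphi(S_u).$$
The derivative is therefore nonpositive. Hence $E$ is stochastically dominated by $S_0$, which is a Bernoulli set of level at most $\eta_0+\eta_1$. By Strassen (1965), stochastic domination can be realized as inclusion. We generate the larger set from $E$ and fresh randomness, so it remains independent of $y$. $\square$

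\medskip
Fix $\theta,\theta'$ and put $\delta=|\theta-\theta'|$. Call a map of the form
$$\Psi(\varepsilon)=\text{constant}+G_{\theta'}\Big\{\varepsilon+\sum_j\Gamma_j(\varepsilon_j)\Big\}$$
\emph{regular} if each $\Gamma_j:\mathbb R\to\mathbb R^N$ is smooth, with $\|\Gamma'_j\|_1\le1/2$ and $\|\Gamma_j''\|_1\le1/2$.

The map in braces is the identity plus a contraction in $\ell_1$, so $\Psi$ is a diffeomorphism. Its inverse satisfies $\sum_j|\partial\varepsilon_j/\partial y_i|\le C$. If $\mathcal J$ is the Jacobian of the map in braces, then $|\partial\log\det\mathcal J/\partial\varepsilon_j|=|(\mathcal J^{-1}\Gamma_j'')_j|\le1$. Let $\mathcal L(\Psi,f)$ denote the law of $\Psi(\varepsilon)$ when the $\varepsilon_j$ are i.i.d.\ with density $f$. If $\log f$ is $H$-Lipschitz with $H\ge2$, the change of variables formula shows that the density $p$ of this law satisfies
\begin{equation}\label{loglip}
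|\partial_i\log p|\le CH\quad\text{for all }i .
\end{equation}

Let $R\ge2$. Choose a smooth $\chi$ with $\chi(x)=x$ on $[-R,R]$, $|\chi|\le2R$, $|\chi'|\le1$ and $|\chi''|\le1$. Let $\mu,\mu'$ be the vectors $\mu_t$ of \eqref{reduced} under $\theta,\theta'$, so that $\|\mu-\mu'\|_\infty\le C\delta$. Applying $\chi$ entrywise, define
$$\Phi_s(\varepsilon)=\mu'+G_{\theta'}\varepsilon+s\{\mu-\mu'+(G_\theta-G_{\theta'})\chi(\varepsilon)\},\qquad0\le s\le1 .$$
The map $\Phi_0$ generates the model with parameter $\theta'$. On $[-R,R]^N$, the map $\Phi_1$ generates the model with parameter $\theta$. For $\Phi_s$ we have $\Gamma_j(x)=s\chi(x)(A_{\theta'}-A_\theta)G_\theta\bfe_j$. From now on $\delta$ is below a fixed constant, chosen so that $\|\Gamma_j'\|_1$ and $\|\Gamma_j''\|_1$ are at most $1/4$.

\begin{alem}\label{lem:param}
If $\log f$ is $H$-Lipschitz with $H\ge2$, then each of $\mathcal L(\Phi_0,f)$ and $\mathcal L(\Phi_1,f)$ is obtained from the other by a contamination of level $\min(1,CHR\delta)$.
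\end{alem}

\textbf{Proof.} The density $p_s$ of $\mathcal L(\Phi_s,f)$ solves the continuity equation $\partial_sp_s=-\sum_i\partial_i(p_sV_i)$, where $V=\mu-\mu'+(G_\theta-G_{\theta'})\chi(\Phi_s^{-1}y)$. We have $|V_i|\le CR\delta$ and $|\partial_iV_i|\le C\delta$. By \eqref{loglip}, $|\partial_i(p_sV_i)|\le CHR\delta\,p_s$, and this term integrates to zero in $y_i$. Apply Lemma \ref{lem:flow} with singletons and $\eta_0=\eta_1$, running $s$ in either direction. $\square$

\medskip
The next lemma prices the creation of large innovations. Fix a smooth probability density $\phi$ supported in $[-1,1]$.

\begin{alem}\label{lem:mass}
Let $g\ge0$ be locally Lipschitz with integral $\epsilon$, and let $\bar g(\ell)$ be the essential supremum of $g+|g'|$ on $[\ell-1,\ell+1]$. Suppose that
$$f_s=f_0+s(g-\epsilon\phi),\qquad0\le s\le1,$$
are probability densities with $f_s\ge c_1>0$ on $[-1,1]$, and that $\log f_s$ is $H_s$-Lipschitz for $s>0$, where $H_s\ge2$. For $0<\eta_0<1$ put
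$$\eta_1=\frac C{c_1}\int_0^1\exp\{C_1\log^DH_s\}\,ds\int\bar g(\ell)\exp\{C_1\log^D(e+|\ell|)\}\,d\ell ,$$
where $C$ and $C_1$ depend only on $\eta_0$, $\phi$ and the constants in A1 and A2. If $\eta_0+\eta_1\le1$, then $\mathcal L(\Phi_1,f_0)\to_{\eta_0+\eta_1}\mathcal L(\Phi_1,f_1)$.
\end{alem}

The choice $\theta'=\theta$ shows that the lemma also applies to the linear model at any parameter.

\medskip
\textbf{Proof.} Let $p_s$ be the density of $\mathcal L(\Phi_1,f_s)$. With $g_\ell(x)=g(x+\ell)\phi(x)$, we have
$$g-\epsilon\phi=\int\{g_\ell(\cdot-\ell)-g_\ell\}\,d\ell .$$
Consequently
$$\partial_sp_s=\sum_j\int(q^+_{j,\ell}-q^-_{j,\ell})\,d\ell ,$$
where $q^-_{j,\ell}$ and $q^+_{j,\ell}$ are the images of the measure $g_\ell(\varepsilon_j)\prod_{l\ne j}f_s(\varepsilon_l)\,d\varepsilon$ under $\Phi_1(\varepsilon)$ and $\Phi_1(\varepsilon+\ell\bfe_j)$, respectively.

Fix $s>0$, $j$ and $\ell$. The two maps differ by $V(\varepsilon_j)$, where
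$$V(x)=\ell G_{\theta'}\bfe_j+\{\chi(x+\ell)-\chi(x)\}(G_\theta-G_{\theta'})\bfe_j .$$
Let $B=B(j,\varrho)$ with $\varrho=\lceil C_2\log\{H_s(e+|\ell|)\}\rceil$. By \eqref{decay},
\begin{equation}\label{far}
|V_i|+|V_i'|+|V_i''|\le c_2H_s^{-1}e^{-a\,d(i,j)}\qquad\text{for }i\notin B,
\end{equation}
where the constant $c_2$ is made as small as needed by taking $C_2$ large. We perform the displacement outside $B$ continuously, and the displacement inside $B$ in one jump.

For $0\le u\le1$, let $\Psi_u(\varepsilon)=\Phi_1(\varepsilon)+uV(\varepsilon_j)1_{B^c}$. By \eqref{far}, this map is regular. Let $p^u$ be the density of $\mathcal L(\Psi_u,f_s)$. The map $\Psi_u\circ\Phi_1^{-1}$ moves each point by at most $1/H_s$ in $\ell_1$. Its Jacobian determinant is
$$1+u\sum_{i\notin B}V_i'(\varepsilon_j)\,\partial\varepsilon_j/\partial y_i\ \ge\ 1/2 .$$
Together with \eqref{loglip} for $p_s$, this gives $p^u\le Cp_s$.

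Put $w=g_\ell/f_s$ and $\pi=\bar g(\ell)/c_1$, so that $|w|+|w'|/H_s\le C\pi$. The image of the above measure under $\Psi_u$ has density $q^u=p^uw(\varepsilon_j)$, where $\varepsilon=\Psi_u^{-1}(y)$. In particular $q^0=q^-_{j,\ell}$. By the continuity equation in $u$,
$$q^+_{j,\ell}-q^-_{j,\ell}=(q^+_{j,\ell}-q^1)-\sum_{i\notin B}\int_0^1\partial_i\{q^uV_i(\varepsilon_j)\}\,du .$$
The first term integrates to zero in $y_B$, because its two parts have the same marginal outside $B$. It is at least $-q^1\ge-C\pi p_s$. The $i$th term of the sum integrates to zero in $y_i$. By \eqref{loglip} and \eqref{far}, its absolute value is at most $C\pi e^{-a\,d(i,j)}p_s$.

This is the decomposition required in Lemma \ref{lem:flow}. A given unit lies in $B(j,\varrho)$ for at most $C_0\varrho^D$ centres $j$. For fixed $(s,\ell)$, its weighted rates, summed over $j$, are therefore at most
$$C\pi\big(1+\varrho^D\eta_0^{-C_0\varrho^D}\big)\le C\pi\exp\{C_1\log^DH_s+C_1\log^D(e+|\ell|)\}.$$
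Integration over $s$ and $\ell$ completes the proof. $\square$

\medskip
We now prove the theorem. Take $\eta_0=\eta/10$ and $\gamma_2=\max(4,2^{D+3}C_1)$. Write $P(\theta,f)$ for the law of one period of the model. Let $g_*$ be the probability density proportional to $\exp\{-\frac12\gamma_2\log^D(e+|x|)\}$. Its logarithm is Lipschitz, and
\begin{equation}\label{finite}
\int g_*(\ell)\exp\{C_1\log^D(e+|\ell|)\}\,d\ell<\infty .
\end{equation}
From here on, constants may depend on $f$.

\medskip
\emph{Reduction to a bounded score.} Apply Lemma \ref{lem:mass} to the linear model with $f_0=f$ and $g=\epsilon g_*$. For small $\epsilon$ we have $f_s\ge f/2+s\epsilon g_*$. By A5 and the tail bound, we can take
$$H_s\le C+C\sup_x(1+|x|)\min\Big[1,\frac1{s\epsilon}\exp\{-\tfrac12\gamma_2\log^D(e+|x|)\}\Big].$$
The expression under the supremum is at most one when $\frac14\gamma_2\log^D(e+|x|)\ge\log(1/s\epsilon)$. Hence
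$$\log H_s\le C+\{4\gamma_2^{-1}\log(1/s\epsilon)\}^{1/D},\qquad\exp\{C_1\log^DH_s\}\le C(s\epsilon)^{-1/2}.$$
By \eqref{finite}, $\eta_1\le C\epsilon^{1/2}$. Fix $\epsilon$ so that $\eta_1\le\eta/10$, and put $f^*=f+\epsilon(g_*-\phi)$. Then $\log f^*$ is Lipschitz, $f^*\le Cg_*$, and
\begin{equation}\label{first}
P(\theta,f)\to_{\eta/5}P(\theta,f^*),\qquad P(\theta',f)\to_{\eta/5}P(\theta',f^*).
\end{equation}

\emph{A common origin with bounded innovations.} Let $\vartheta(x)$ equal $1$ for $|x|\le R-1$, equal $\exp\{1-1/(R-|x|)\}$ for $R-1<|x|<R$, and vanish for $|x|\ge R$. Then $|\vartheta'|\le\vartheta\log^2(e/\vartheta)$. Take $g=f^*(1-\vartheta)$, with integral $\epsilon_R$, and $f_0=f^*\vartheta+\epsilon_R\phi$. The path in Lemma \ref{lem:mass} is now
$$f_s=f^*\{s+(1-s)\vartheta\}+(1-s)\epsilon_R\phi ,$$
which ends at $f^*$. Since $s+(1-s)\vartheta\ge\max(s,\vartheta)$, we can take $H_s=C\log^2(e/s)$ with $C$ independent of $R$. The integral over $s$ in Lemma \ref{lem:mass} is then finite. Also $\bar g(\ell)\le Cg_*(\ell)1\{|\ell|\ge R-2\}$. By \eqref{finite}, we can fix $R$ so large that $\eta_1\le\eta/10$.

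The density $f_0$ is supported in $[-R,R]$, so $P(\theta,f_0)=\mathcal L(\Phi_1,f_0)$. Apply Lemma \ref{lem:mass} once to the linear model and once to $\Phi_1$. This gives
$$P(\theta,f_0)\to_{\eta/5}P(\theta,f^*),\qquad P(\theta,f_0)\to_{\eta/5}\mathcal L(\Phi_1,f^*).$$

\emph{Change of parameter.} With $f^*$ and $R$ fixed, Lemma \ref{lem:param} gives $\mathcal L(\Phi_1,f^*)\to_{\eta/5}P(\theta',f^*)$ for all $\delta\le\delta_0$, where $\delta_0>0$ does not depend on $N$ or on the period. By \eqref{ancestor}, the laws $P(\theta,f^*)$ and $P(\theta',f^*)$ have a common contamination of level $2\eta/5$. By \eqref{first}, the laws $P(\theta,f)$ and $P(\theta',f)$ have one of level $3\eta/5$.

Finally, \eqref{onecoord} provides such a pair with $\Delta(\theta,\theta')$ bounded away from zero. No estimator can be consistent at both parameters. $\square$

\subsection*{4\quad Proof of Theorem \ref{th:3}}

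(i) Take $R=b_n$ and zero fixed effects. Let $\theta'$ differ from $\theta$ in one coordinate by $\delta=c'\eta/b_n$, with $c'$ small. By Lemma \ref{lem:param}, the model with parameter $\theta'$ has a contamination of level $\eta$ with the law of $(\Phi_1(\varepsilon_t))_{t\le T}$. On the event $L_n\le b_n$, this array is the clean panel with parameter $\theta$. The two laws are thus within $1/5$ in total variation. Every estimator therefore has loss at least $\Delta(\theta,\theta')/2$ with probability at least $2/5$ under one of them. Now use \eqref{onecoord}.

(ii) Fix $\theta,\theta'$ with $\Delta(\theta,\theta')\ge2c$. Let $y,y'$ be independent panels with these parameters and zero fixed effects. If $\eta=1/2$, take $y'$ on $S$ and $y$ elsewhere. The result is also a contamination of $y'$, with flagged set $S^c$.

Now let $T=2$ and $\eta=1-2^{-1/2}$. Add to $y$ reduced-form individual effects $\nu_i^*$ drawn independently and uniformly from $[-Z,Z]$. Each unit has at least one cell in $S$ with probability $1/2$. For every such unit, change one of these cells so that $\tilde y_{i2}-\tilde y_{i1}=y'_{i2}-y'_{i1}$.

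The vector of differences is then a fair mixture, unit by unit, of the differences of $y$ and $y'$. Its law is unchanged when $\theta$ and $\theta'$ exchange roles. Each $\tilde y_{i1}$ is $\nu_i^*$ plus a variable that does not involve $\nu^*$. For fixed $N$, the total variation distance between the two constructions therefore tends to zero as $Z\to\infty$. The supremum over the effects is at least the average over them, so the bound follows. Larger values of $\eta$ include these mechanisms. $\square$

\end{document}
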